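\documentclass[11pt]{article}
\usepackage{times,fullpage,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\opt}{\mathrm{OPT}}
\DeclareMathOperator*{\argmax}{argmax}
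\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\clip}{clip}

\title{Optimal Rates of Retraining for Minimax Regret Optimization\\ under Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax Regret Optimization (MRO) seeks a predictor with small regret under every member of a family of reweightings of the training distribution. It is computed by solving a sequence of weighted empirical risk minimization (ERM) problems. We ask how the length of this sequence depends on the severity of the shift. For convex classes and exp-concave losses, we show that it is controlled by the tails of the importance weights, with no dependence on the number of distributions, the sample size or the dimension. If the weights have $L_q$ norm at most $S$, then $T$ sequential calls give optimization error $\order(S/T^{2-1/q})$. This is $B/T^2$ for weights bounded by $B$, and $\sigma/T^{3/2}$ for weights with second moment $\sigma^2$. These rates are optimal up to constants whenever they are below $1/T$. The lower bound holds for squared loss, and for randomized algorithms that may relabel the data and make exponentially many calls in parallel. As a consequence, the fast statistical rate of MRO with $n$ samples and complexity $d$ is reached after $\order(\sqrt{n/d})$ rounds of retraining, where the original algorithm uses $n^2$.
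\end{abstract}

\section{Introduction}

A common way to make a model robust to distribution shift is to train it, find the test distributions on which it does poorly, reweight the data towards them, and train it again. This requires nothing from the model beyond a training routine that accepts weights. However, each set of weights depends on the previous fit, so the training runs cannot be carried out in parallel. It is therefore important to know how many are needed.

We study this question for Minimax Regret Optimization (MRO), proposed by \citet{AZ22}. The learner has a function class $\cF$, samples $z_1,\ldots,z_n$ from a distribution $P_0$, and a finite family $\cW$ of importance weights describing the possible test distributions. With $\Rhat_w(f)=\frac1n\sum_i w(z_i)\ell(z_i,f(z_i))$, the MRO estimator solves
\begin{equation}
\min_{f\in\cF}\max_{w\in\cW}\Big[\Rhat_w(f)-\min_{f'\in\cF}\Rhat_w(f')\Big].
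\label{eq:mro}
\end{equation}
We call the inner minima the \emph{baselines}. They can all be computed at once, in parallel. The sequential part of the algorithm of \citet{AZ22} then alternates between weighted ERM and an exponentiated gradient update. For weights bounded by $B$, its error after $T$ calls is $\order(B\sqrt{\ln|\cW|/T})$, and they take $T=n^2$ to make this error negligible.

Their statistical bounds measure the severity of the shift by $B$ and by the second moment $\sigma^2$ of the weights. These quantities are familiar because they control the variance of importance sampling. Problem~\eqref{eq:mro}, in contrast, is deterministic, and an ERM oracle handles large weights as easily as small ones. This leads to our question: \emph{does the severity of the shift also determine how many times one has to retrain?} We show that it does, and that it even determines the exponent of the optimal rate.

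\paragraph{Our contributions.} We work with convex classes and bounded exp-concave losses. This includes the squared loss setting in which \citet{AZ22} obtain fast rates.

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item We give an algorithm whose number of sequential ERM calls depends on $\cW$ only through the tails of its members (Theorem~\ref{thm:upper}). If all weights have empirical $L_q$ norm at most $S$, where $1<q\le\infty$, its error after $T$ calls is
\[
\order\big(S/T^{\,2-1/q}\big).
\]
There are no logarithmic factors, and the weights need not be bounded from below.

\item We deduce that $\order((n/d)^{1/3})$ sequential calls preserve the slow statistical rate of MRO, and $\order((n/d)^{1/2})$ calls preserve the fast rate (Corollary~\ref{cor:stat}). Here $d$ measures the complexity of $\cF$ and $\cW$. Neither count depends on $B$ or $\sigma$.

\item We prove the lower bound $\Omega(\min\{S/T^{2-1/q},1/T\})$ for squared loss (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). It applies to every randomized algorithm that outputs a member of $\cF$. The algorithm may be given the baselines, may choose arbitrary weights and labels, and may make $2^T$ calls in each of its $T$ rounds.

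\item We show that the parallel work spent on the baselines is also necessary. Even with $B=2$ and constant accuracy, MRO needs $\Omega(|\cW|)$ calls in total, while Distributionally Robust Optimization (DRO) needs $\order(1)$ (Proposition~\ref{prop:baselines}).
\end{enumerate}

\subsection{Related Work}

Solving a minimax problem by playing a no-regret learner against a best response goes back to \citet{FS96}. Besides MRO, it is used for minimax fairness \citep{Diana21}. For linear payoffs, the resulting $1/\epsilon^2$ iteration count is unavoidable in general \citep{KY15}. \citet{Zhang24} develop stochastic gradient methods for the MRO objective, which access $\cF$ through a parametrization instead of an ERM oracle.

Curvature of the loss helps. If every $\Rhat_w$ is strongly convex in one common norm, the rate $1/T^2$ is classical \citep{Nesterov05}. For squared loss this holds when the weights are bounded away from zero. It fails as soon as a test distribution ignores part of the training distribution, as a subpopulation does. What remains in that case is smoothness of the dual problem relative to entropy, in the sense of \citet{BBT17} and \citet{LFN18}. This gives a rate of $1/T$ up to a logarithm, as for the algorithm of \citet{Arimoto72} and \citet{Blahut72}. Relatively smooth problems can be accelerated under additional scaling conditions \citep{HRX21}, but not in general \citep{Dragomir22}, and \citet{AO26} show that acceleration is impossible for entropy itself in high dimension. Our upper bound shows that any moment bound of order $q>1$ on the weights removes this obstruction, and quantifies how much is gained.

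For linear least squares, reweighting and width reduction give iteration counts that grow as the cube root of the problem size \citep{CKMST11,EV19}. The closest such result is that of \citet{MP26}. They solve group DRO to relative error $\epsilon$ with $\widetilde\order(\min\{r,|\cW|\}^{1/3}\epsilon^{-2/3})$ linear system solves, where $r$ is the rank of the design. Our bounds are for additive error and bounded losses, and our iterations do more work outside the oracle. In return, they hold for all convex classes and involve neither $r$ nor $|\cW|$.

We borrow several tools. Our inner loop is the accelerated scheme of \citet{AT06} and \citet{Tseng08}, and our invariant resembles the wide neighborhoods of interior point methods \citep{Wright97}. Our lower bound reveals one random object per round, as is standard in parallel optimization \citep{Nemirovski94,DG19,Bubeck19}, and \citet{WS16} prove related bounds for Euclidean proximal oracles. To our knowledge, the procedure that maintains our invariant is new, as is the martingale construction that handles an oracle whose metric is chosen by the algorithm.

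\section{Setting}
\label{sec:setting}

We fix the sample and view each $w\in\cW$ as a nonnegative vector indexed by it. We write $\Eh[v]=\frac1n\sum_i v_i$ and $\|w\|_q=(\Eh[w^q])^{1/q}$, with $\|w\|_\infty=\max_i w(z_i)$. The weights need not have mean one.

\begin{assumption}[Convex class and exp-concave loss]
\label{ass:loss}
The class $\cF$ is convex. On an interval containing all its predictions, each $\ell(z,\cdot)$ takes values in $[0,L]$ and $\exp(-\ell(z,\cdot)/L)$ is concave.
\end{assumption}

Such a loss is convex. By \emph{squared loss} we mean $\ell(z,f(z))=(f(x)-y)^2$ for $z=(x,y)$, with predictions and labels in $[-1,1]$. It satisfies the assumption with $L=8$.

\begin{definition}[ERM oracle]
An ERM oracle receives finitely many examples $z_i'$ with weights $\omega_i\ge0$, and returns a minimizer over $\cF$ of $\sum_i\omega_i\ell(z_i',f(z_i'))$, which we assume to exist. A \emph{round} is a batch of calls that are all chosen before any of them is answered.
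\end{definition}

The algorithm knows the sample and $\cW$, and accesses $\cF$ only through the oracle. We count oracle calls and treat other computation as free. In our algorithm, that computation consists of maximizing explicit smooth concave functions over a simplex of dimension $|\cW|-1$, and we assume this is done exactly.

To cover MRO and DRO together, we allow any known offsets $0\le b_w\le\min_{f}\Rhat_w(f)$ and set
\[
\Phi(f)=\max_{w\in\cW}\big[\Rhat_w(f)-b_w\big],\qquad \opt=\inf_{f\in\cF}\Phi(f).
\]
A function $f$ is \emph{$\epsilon$-optimal} if $f\in\cF$ and $\Phi(f)\le\opt+\epsilon$. Taking $b_w=0$ gives DRO, and taking $b_w$ to be the baseline gives MRO. The scaled estimator of \citet{AZ22}, which divides the regret under $w$ by a constant $c_w$, is obtained by replacing $w$ with $w/c_w$.

\paragraph{Tails of the weights.} With $\ln_+=\max\{\ln,0\}$, we measure the tails above a level $\tau>0$ by
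\[
K(\tau)=\max_{w\in\cW}\Eh\big[w\ln_+(w/\tau)\big].
\]
For a distribution $\rho\in\Delta(\cW)$, we write $p_\rho=\sum_w\rho_w w$ for the corresponding mixture of weights.

\section{Oracle Bounds for Exp-Concave Losses and Convex Classes}
\label{sec:upper}

Our main upper bound splits the weights at an arbitrary level $\tau$. The part below $\tau$ is paid for at an accelerated rate, and only the part above it is paid for at the rate $1/\epsilon$.

\begin{theorem}
\label{thm:upper}
Under Assumption~\ref{ass:loss}, for all $\tau,\epsilon>0$ there is a deterministic algorithm that, given the offsets, finds an $\epsilon$-optimal function using
\[
\order\bigg(1+\sqrt{\frac{L\tau}{\epsilon}}+\frac{L\,K(\tau)}{\epsilon}\bigg)
\]
ERM calls. The implied constant is absolute. Every call uses the original sample with weights $p_\rho$ for some $\rho\in\Delta(\cW)$, and the output is a convex combination of the answers.
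\end{theorem}

We obtain explicit rates by choosing $\tau$. Let
$\Pi(\alpha)=\max\{\Eh[wh]: w\in\cW,\ 0\le h\le1,\ \Eh[h]\le\alpha\}$
be the largest test mass carried by an $\alpha$ fraction of the training data.

\begin{corollary}
\label{cor:upper}
Under Assumption~\ref{ass:loss}, for every $T\ge1$, $\order(T)$ calls suffice for the following errors.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $LS/T^{2-1/q}$, if $\|w\|_q\le S$ for all $w\in\cW$ and $1<q\le\infty$. Here the constant depends on $q$.
\item $L(1+\ln_+(B/T))/T$, if $w\le B$ and $\Eh[w]\le2$ for all $w\in\cW$.
\item $L\,\Pi(1/T)\ln(en)/T$, for an arbitrary family $\cW$.
\end{enumerate}
\end{corollary}

Part (c) explains the exponents in part (a). Up to a logarithm, the gain over the rate $1/T$ is the amount of test mass that can sit on a $1/T$ fraction of the training data.

The loss enters the proof of Theorem~\ref{thm:upper} through the following lemma. For nonnegative vectors, let $\KL(p'\|p)=\Eh[\kl(p'\|p)]$, where $\kl(s\|t)=s\ln(s/t)-s+t$.

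\begin{lemma}
\label{lem:kl}
Under Assumption~\ref{ass:loss}, let $f_p$ minimize $\Rhat_p$ over $\cF$, where $p>0$. Then for all $p'\ge0$ and $f\in\cF$, we have $\Rhat_{p'}(f_p)-\Rhat_{p'}(f)\le L\,\KL(p'\|p)$.
\end{lemma}

This combines two known facts: the central condition for exp-concave losses \citep{vE15}, and a change of measure. For portfolios it is the bound of \citet{BC88}.

\paragraph{Comparison with a uniform floor on the weights.} Lemma~\ref{lem:kl} says that the dual problem is smooth, except at sample points whose current weight is small. A natural remedy is to mix a fraction $\gamma$ of the uniform weights into every call. This allows acceleration but biases the objective, and balancing the terms $\gamma$ and $\sigma^2/(\gamma T^2)$ gives only $\sigma/T$. We instead mix in a \emph{constant} fraction of a mixture that is already nearly optimal, so that the bias is proportional to the current error.

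\begin{proof}[Sketch of the proof of Theorem~\ref{thm:upper}]
We maintain a function $f$ and a mixture $a$ that are both $\Delta$-optimal. We also require that $\Eh[p_\rho/p_a]=\order(1)$ for each $\rho$ on which $f$ is close to its worst case. Given such a pair, we run an accelerated method with $p_a$ as the floor. Its proximal function is quadratic below $Tp_a$ and entropic above it, which produces the two terms of the bound.

The difficulty is to restore the condition on $p_\rho/p_a$ at the next accuracy level. The exact solution of a logarithmic barrier problem would satisfy it. An approximate solution satisfies it only on most of the sample, which we certify to be at least $7/8$ of it. We therefore place the whole barrier on the remaining points, solve again, and repeat. The barrier becomes eight times stronger per point at each repetition. Later repetitions can then be run at lower accuracy and mixed in with smaller coefficients, so that both the costs and the errors form geometric series. The details are in Appendix~\ref{app:upper}.
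\end{proof}

\section{Retraining to Statistical Accuracy}
\label{sec:stat}

We now draw the sample i.i.d.\ from $P_0$. Let $R_w(f)=\E_{P_0}[w\,\ell(z,f(z))]$, $\regret_w(f)=R_w(f)-\inf_{f'\in\cF}R_w(f')$ and $\regret_\star=\inf_{f\in\cF}\max_w\regret_w(f)$. Let $d$ be any upper bound on $1+\ln(\mathcal N/\delta)+\ln(|\cW|/\delta)$, where $\mathcal N$ is the $\ell_\infty$ covering number of $\cF$ at scale $1/(4nB)$. This is the complexity measure of \citet{AZ22}.

\begin{corollary}
\label{cor:stat}
Consider squared loss and a convex class, with $n\ge d$. Suppose that $w\le B$ and $\E_{P_0}[w^2]\le\sigma^2$ for all $w\in\cW$. After one round that computes the baselines, each of the following holds with probability at least $1-2\delta$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item With $\order((n/d)^{1/3})$ further calls, we find $\fhat\in\cF$ such that
\[
\max_{w}\regret_w(\fhat)\le\regret_\star+\order\big(\sigma\sqrt{d/n}+Bd/n\big).
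\]
\item With $\order((n/d)^{1/2})$ further calls, we find $\fhat\in\cF$ such that
\[
\max_{w}\regret_w(\fhat)\le\regret_\star+\order\big(\sqrt{\regret_\star\cdot Bd/n}+Bd/n\big).
\]
\end{enumerate}
\end{corollary}

These are the two guarantees that \citet{AZ22} prove for the exact solution of~\eqref{eq:mro}. A more severe shift makes optimization harder, but it loosens the statistical target by the same factor. This is why $B$ and $\sigma$ cancel from the number of calls.

\section{Lower Bounds for Squared Loss}
\label{sec:lower}

Our algorithm uses only mixtures of the given weights, keeps the labels fixed, and makes one call at a time. We next show that lifting these restrictions does not improve the rates.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c>0$ and $M_0$ such that the following holds for squared loss. For every integer $M\ge M_0$ and every $\pi\in(0,1]$, there are a sample of size $4M^{16}$ and a finite family $\cW$ with two properties.
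\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Each $w\in\cW$ has $\Eh[w]=1$, equals $2\pi M$ on a $1/(2M)$ fraction of the sample, and is at most $2$ elsewhere.
\item Take any randomized algorithm that is given the baselines and functions attaining them, and then runs for fewer than $M$ rounds of at most $2^M$ calls each. There are a compact convex class $\cF$ and an ERM oracle for it such that the MRO objective has $\opt\le c\pi/M$, while with probability at least $1/2$ the output $\fhat$ satisfies $\fhat\notin\cF$ or $\Phi(\fhat)\ge2c\pi/M$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:lower}
Let $1<q\le\infty$, $S\ge4$ and $T\ge1$. For every algorithm as above with $T$ rounds of at most $2^T$ calls, there is an instance with $\max_w\|w\|_q\le S$ on which, with probability at least $1/2$, the output is not $\epsilon$-optimal for
$\epsilon=c'\min\{S/T^{2-1/q},\,1/T\}$. Here $c'>0$ is an absolute constant.
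\end{corollary}

\begin{proof}
Take $M=\max\{T+1,M_0\}$ and $\pi=\min\{1,(S/2)(2M)^{1/q-1}\}$ in Theorem~\ref{thm:lower}. Then $\|w\|_q\le2+\pi(2M)^{1-1/q}\le S$.
\end{proof}

Thus, for squared loss and small $\epsilon$, the optimal number of rounds is
\[
\Theta\big(\sqrt{B/\epsilon}\big)\quad\text{if }4\le B\le1/\epsilon,
\qquad\text{and}\qquad
\Theta\big((\sigma/\epsilon)^{2/3}\big)\quad\text{if }16\le\sigma^2\le1/\epsilon,
\]
where $B$ and $\sigma$ bound $\|w\|_\infty$ and $\|w\|_2$ respectively. For larger $B$ and weights of mean one, the answer lies between $\Omega(1/\epsilon)$ and $\order(\ln(e+B\epsilon)/\epsilon)$. When $\pi\ge1/M$, the family in Theorem~\ref{thm:lower} has $\Pi(1/M)\le2\pi$, so Corollary~\ref{cor:upper}(c) is also tight up to its logarithm. All baselines in the construction are equal, so the lower bounds on the error hold for DRO as well.

\paragraph{Comparison with the statistical rates.} Let $P_0$ be uniform on the sample of Theorem~\ref{thm:lower}, and let $n$ now denote the number of draws from it. For constant $\delta$ we may take $d=\order(M^{16}\ln(nB))$. Choose $\pi=1/M$, so that $B=2$, and choose $n$ so that $n/d$ is a large constant times $M^2$. Then the excess over $\regret_\star$ allowed in Corollary~\ref{cor:stat}(b) is less than $c\pi/M$. Hence a learner that outputs a member of $\cF$ needs $\Omega(\sqrt{n/d})$ rounds to meet that bound, even if it is handed $P_0$ and the population baselines. Choosing $\pi=M^{-1/2}$, so that $\sigma=\order(1)$, and $n/d$ a large constant times $M^3$ gives $\Omega((n/d)^{1/3})$ for part (a) in the same way.

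\begin{proof}[Sketch of the proof of Theorem~\ref{thm:lower}]
The sample is divided into cells, and each test distribution selects a $1/M$ fraction of them. The class is built from random functions $h_1,h_2,\ldots$, each of which has high loss on its own small set of cells. Averaging $1000M$ of them spreads this loss thinly. If only $M$ of them are used, one test distribution covers all their bad cells.

We arrange that, at each individual sample point, the sequence $h_1,h_2,\ldots$ is a martingale. An ERM objective is a sum of convex functions of individual predictions, whatever its weights and labels. By Jensen's inequality, an objective chosen without knowledge of $h_t$ gains nothing in expectation from moving beyond $h_t$. We enlarge each $h_j$ by an $\ell_1$ ball whose radius decreases with $j$, which absorbs the random fluctuations and makes this statement exact. Each round therefore reveals at most one new function. The details are in Appendix~\ref{app:lower}.
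\end{proof}

\section{The Cost of the Baselines}
\label{sec:baselines}

For DRO, Theorem~\ref{thm:upper} bounds the total number of calls. For MRO there is also the first round of $|\cW|$ calls. \citet{AZ22} ask whether large discrete families can be handled efficiently. With only an ERM oracle for $\cF$, they cannot.

\begin{proposition}
\label{prop:baselines}
Consider squared loss. For every $J\ge2$ there are a sample and a family of $J$ weights, bounded by $2$, with the following property. For any randomized algorithm that is not given the baselines and makes at most $Q$ calls in total, there are a convex class and an ERM oracle for which its output is $\frac1{40}$-optimal for MRO with probability at most $(Q+3)/J$.
\end{proposition}

So MRO and DRO need the same number of rounds once the baselines are known, but the total work for MRO grows linearly with the number of distributions.

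\section{Conclusion}

The moments of the importance weights determine the number of rounds of retraining in MRO, as well as entering its statistical error. Bounded weights allow full acceleration, a second moment allows the rate $T^{-3/2}$, and the rate approaches $1/T$ as the order of the moment decreases to one.

Several questions remain. We have not optimized the constants or the work done outside the oracle, and a version with closed-form updates would be more practical. A logarithmic gap remains when $B\gg1/\epsilon$. Finally, our lower bounds concern outputs in $\cF$, as the MRO objective requires, and do not restrict predictors outside the class.

\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem[Agarwal and Zhang(2022)]{AZ22} A.~Agarwal and T.~Zhang. Minimax regret optimization for robust machine learning under distribution shift. \emph{COLT}, 2022. arXiv:2202.05436.
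\bibitem[Aguirre and Ostrovskii(2026)]{AO26} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
\bibitem[Arimoto(1972)]{Arimoto72} S.~Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. \emph{IEEE Trans. Inf. Theory}, 1972.
\bibitem[Auslender and Teboulle(2006)]{AT06} A.~Auslender and M.~Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.}, 2006.
\bibitem[Barron and Cover(1988)]{BC88} A.~R. Barron and T.~M. Cover. A bound on the financial value of information. \emph{IEEE Trans. Inf. Theory}, 1988.
\bibitem[Bauschke et~al.(2017)]{BBT17} H.~H. Bauschke, J.~Bolte and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.}, 2017.
\bibitem[Blahut(1972)]{Blahut72} R.~Blahut. Computation of channel capacity and rate-distortion functions. \emph{IEEE Trans. Inf. Theory}, 1972.
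\bibitem[Bubeck et~al.(2019)]{Bubeck19} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
\bibitem[Christiano et~al.(2011)]{CKMST11} P.~Christiano, J.~Kelner, A.~Madry, D.~Spielman and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. \emph{STOC}, 2011.
\bibitem[Diakonikolas and Guzm\'an(2019)]{DG19} J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{COLT}, 2019.
\bibitem[Diana et~al.(2021)]{Diana21} E.~Diana, W.~Gill, M.~Kearns, K.~Kenthapadi and A.~Roth. Minimax group fairness: algorithms and experiments. \emph{AIES}, 2021.
\bibitem[Dragomir et~al.(2022)]{Dragomir22} R.-A. Dragomir, A.~Taylor, A.~d'Aspremont and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Math. Program.}, 2022.
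\bibitem[Ene and Vladu(2019)]{EV19} A.~Ene and A.~Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. \emph{ICML}, 2019.
\bibitem[Freund and Schapire(1996)]{FS96} Y.~Freund and R.~Schapire. Game theory, on-line prediction and boosting. \emph{COLT}, 1996.
\bibitem[Hanzely et~al.(2021)]{HRX21} F.~Hanzely, P.~Richt\'arik and L.~Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. \emph{Comput. Optim. Appl.}, 2021.
\bibitem[Klein and Young(2015)]{KY15} P.~Klein and N.~Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM J. Comput.}, 2015.
\bibitem[Lu et~al.(2018)]{LFN18} H.~Lu, R.~Freund and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.}, 2018.
\bibitem[Manoj and Patel(2026)]{MP26} N.~S. Manoj and K.~K. Patel. Distributionally robust linear regression with block Lewis weights. arXiv:2607.00252, 2026.
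\bibitem[Nemirovski(1994)]{Nemirovski94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 1994.
\bibitem[Nesterov(2005)]{Nesterov05} Y.~Nesterov. Excessive gap technique in nonsmooth convex minimization. \emph{SIAM J. Optim.}, 2005.
\bibitem[Tseng(2008)]{Tseng08} P.~Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\bibitem[van Erven et~al.(2015)]{vE15} T.~van Erven, P.~Gr\"unwald, N.~Mehta, M.~Reid and R.~Williamson. Fast rates in statistical and online learning. \emph{JMLR}, 2015.
\bibitem[Woodworth and Srebro(2016)]{WS16} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem[Wright(1997)]{Wright97} S.~J. Wright. \emph{Primal-Dual Interior-Point Methods}. SIAM, 1997.
\bibitem[Zhang et~al.(2024)]{Zhang24} L.~Zhang, H.~Bai, W.-W. Tu, P.~Yang and Y.~Hu. Efficient stochastic approximation of minimax excess risk optimization. \emph{ICML}, 2024.
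\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Sample points at which all weights vanish play no role. We restrict all vectors and sums to the set $I$ of the remaining points, which we may assume is nonempty, and keep the factor $1/n$ in $\Eh$. For nonempty $U\subseteq I$, let $\Eh_U$ denote the average over $U$.

Fix $\tau$, and write $K=K(\tau)$ and $\Gamma=L(3\tau+K)$. The map $s\mapsto s\ln_+(s/\tau)$ is convex, and $s\le3\tau+s\ln_+(s/\tau)$. So for all $\rho\in\Delta(\cW)$,
\begin{equation}
\Eh[p_\rho\ln_+(p_\rho/\tau)]\le K\qquad\text{and}\qquad\Eh[p_\rho]\le3\tau+K.
\label{eq:tails}
\end{equation}
Define
\[
G(f,\rho)=\sum_w\rho_w\big(\Rhat_w(f)-b_w\big)-\opt,\qquad\varphi(\rho)=\min_{f\in\cF}G(f,\rho).
\]
The function $G$ is convex in $f$ and affine in $\rho$, and $|G|\le\Gamma$ by~\eqref{eq:tails}. The function $\varphi$ is concave, and the minimax theorem gives $\max_\rho\varphi(\rho)=\varphi(\rho^\star)=0$ for some $\rho^\star$. The algorithm uses $G$ only inside optimization problems, so it does not need to know the constant $\opt$.

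We call a pair $(f,a)\in\cF\times\Delta(\cW)$ \emph{$\Delta$-centered} if $p_a>0$, $\varphi(a)\ge-\Delta$, and
\begin{equation}
G(f,\rho)+\frac{\Delta}{25}\,\Eh\Big[\frac{p_\rho}{p_a}\Big]\le\Delta\qquad\text{for all }\rho\in\Delta(\cW).
\label{eq:centered}
\end{equation}
In particular, $f$ is then $\Delta$-optimal. We also need a local version of this notion. For nonempty $U\subseteq I$, an \emph{$\eta$-patch for $U$} consists of $g\in\cF$, $\xi\in\Delta(\cW)$ and $U'\subseteq U$ such that $|U\setminus U'|\le|U|/8$, $p_\xi>0$ on $U'$, $\varphi(\xi)\ge-2\eta$, and
\begin{equation}
G(g,\rho)+\frac{\eta}{3}\,\Eh_U\Big[\mathbf 1_{U'}\frac{p_\rho}{p_\xi}\Big]\le2\eta\qquad\text{for all }\rho\in\Delta(\cW).
\label{eq:patch}
\end{equation}

\begin{lemma}
\label{lem:patch}
Given a $\Delta$-centered pair and a nonempty $U\subseteq I$, a $(\Delta/8)$-patch for $U$ can be computed with $\order(1+\sqrt{L\tau/\Delta}+LK/\Delta)$ calls.
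\end{lemma}

We derive the theorem from this lemma, and then prove the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Delta_j=4\Gamma\,2^{-j}$. We construct a $\Delta_j$-centered pair for each $j\ge0$ in turn, and store all of them.

\emph{Initialization.} One call gives some $f_0\in\cF$. For nonempty $U$, let $\xi_U$ maximize $\Eh_U[\ln p_\rho]$ over $\Delta(\cW)$. Then $p_{\xi_U}>0$ on $U$, and first-order optimality gives $\Eh_U[p_\rho/p_{\xi_U}]\le1$ for all $\rho$. Since $|G|\le\Gamma$, the triple $(f_0,\xi_U,U)$ is a $\Gamma$-patch for $U$, which costs no further calls. For the same reason, $(f_0,\xi_I)$ is $\Delta_0$-centered.

\emph{Induction.} Suppose that we have the pairs for levels $0,\ldots,j$. Put $\eta_k=2^k\Delta_j/8$ and $U_0=I$. For $k=0,\ldots,j$, apply Lemma~\ref{lem:patch} to the pair of level $j-k$ and the set $U_k$. This gives an $\eta_k$-patch $(g_k,\xi_k,U_k')$ for $U_k$, and we set $U_{k+1}=U_k\setminus U_k'$. We stop as soon as this set is empty. If $U_{j+1}$ is nonempty, we finish with the free patch for $U_{j+1}$, noting that $\eta_{j+1}=\Gamma$. The sets $U_k'$ partition $I$, and $|U_k|\le8^{-k}n$.

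Let $\alpha_k$ be proportional to $4^{-k}$ and sum to one over the indices used. Then $\frac34 4^{-k}\le\alpha_k\le4^{-k}$, and
\[
\sum_k2\alpha_k\eta_k\le4\eta_0=\Delta_{j+1}.
\]
Set $f=\sum_k\alpha_kg_k$ and $a=\sum_k\alpha_k\xi_k$. Concavity gives $\varphi(a)\ge-\Delta_{j+1}$. Since $p_a\ge\alpha_kp_{\xi_k}$ for each $k$, we have $p_a>0$, and
\[
\alpha_k\frac{\eta_k}{3}\,\Eh_{U_k}\Big[\mathbf 1_{U_k'}\frac{p_\rho}{p_{\xi_k}}\Big]
\ge\frac{\alpha_k^2\eta_k8^k}{3}\,\Eh\Big[\mathbf 1_{U_k'}\frac{p_\rho}{p_a}\Big]
\ge\frac{3\eta_0}{16}\,\Eh\Big[\mathbf 1_{U_k'}\frac{p_\rho}{p_a}\Big].
\]
Averaging the inequalities~\eqref{eq:patch} with the coefficients $\alpha_k$, and using convexity in $f$, yields
\[
G(f,\rho)+\frac{3\Delta_{j+1}}{64}\,\Eh\Big[\frac{p_\rho}{p_a}\Big]\le\Delta_{j+1}.
\]
As $3/64\ge1/25$, the pair $(f,a)$ is $\Delta_{j+1}$-centered.

\emph{Number of calls.} Let $t_i=\sqrt{L\tau/\Delta_i}+LK/\Delta_i$. Since $\Delta_0=12L\tau+4LK$, we have $t_0\ge1/8$. Also $t_{i+1}\ge\sqrt2\,t_i$. Constructing level $j+1$ thus costs $\order(\sum_{i\le j}t_i)=\order(t_j)$ calls, and so does constructing all levels up to $j+1$. We stop at the first level whose accuracy is at most $\epsilon$. Either this is level $0$, or it is a level $j+1$ with $\Delta_j>\epsilon$, in which case $t_j\le\sqrt{L\tau/\epsilon}+LK/\epsilon$.
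\end{proof}

\subsection{Proof of Lemma~\ref{lem:kl}}

Let $v_i=(\ell(z_i,f_p(z_i))-\ell(z_i,f(z_i)))/L$. For $s\in(0,1)$, exp-concavity shows that the loss of $(1-s)f_p+sf$ at $z_i$ is at most $\ell(z_i,f_p(z_i))-L\ln(1+s(e^{v_i}-1))$. Optimality of $f_p$ therefore gives $\Eh[p\ln(1+s(e^v-1))]\le0$. Dividing by $s$ and letting $s\downarrow0$, we get $\Eh[p(e^v-1)]\le0$. The Fenchel--Young inequality $p_i'v_i\le p_i(e^{v_i}-1)+\kl(p_i'\|p_i)$ completes the proof. \qed

\subsection{An accelerated inner loop}

\begin{lemma}
\label{lem:inner}
Let $a\in\Delta(\cW)$ satisfy $p_a>0$, let $\gamma\in(0,1)$, and let $\cD=\{\gamma a+(1-\gamma)\rho:\rho\in\Delta(\cW)\}$. Let $H$ be a known smooth concave function on $\cD$. With $T$ calls we can find $g\in\cF$ and $\xi\in\cD$ such that, for all $\rho\in\cD$,
\[
G(g,\rho)+H(\rho)\le\varphi(\xi)+H(\xi)+\frac{8L}{\gamma}\bigg(\frac{\tau\,(\Eh[p_\rho/p_a]+3)}{T^2}+\frac{2K}{T}\bigg).
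\]
\end{lemma}

\begin{proof}
We use the shifted divergence
\[
D(\rho,\rho')=\frac{4LT}{\gamma}\,\KL(Tp_a+p_\rho\,\|\,Tp_a+p_{\rho'}),
\]
which is the Bregman divergence of a smooth convex function of $\rho$. Let $A_t=t(t+1)/2$, $\theta_t=t/A_t$ and $\xi_0=\zeta_0=a$. For $t=1,\ldots,T$, set
\begin{align*}
\rho_t&=(1-\theta_t)\xi_{t-1}+\theta_t\zeta_{t-1}, & f_t&=\text{ERM for the weights }p_{\rho_t},\\
\zeta_t&\in\argmax_{\rho\in\cD}\,\{tJ_t(\rho)-D(\rho,\zeta_{t-1})\}, & \xi_t&=(1-\theta_t)\xi_{t-1}+\theta_t\zeta_t,
\end{align*}
where $J_t=G(f_t,\cdot)+H$. We first claim that
\begin{equation}
LA_t\,\KL(p_{\xi_t}\|p_{\rho_t})\le D(\zeta_t,\zeta_{t-1}).
\label{eq:scaling}
\end{equation}
For $s\in[0,1]$, let $v_s=(1-s)p_{\zeta_{t-1}}+sp_{\zeta_t}$. The vector $(1-\theta_t)p_{\xi_{t-1}}+\theta_tv_s$ comes from a point of $\cD$, so it is at least $\gamma p_a$. It is also at least $v_s/T$, since $\theta_t\ge1/T$. Hence it is at least $\gamma(Tp_a+v_s)/(2T)$. Taylor's formula now gives, in each coordinate,
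\begin{align*}
\kl(p_{\xi_t}\|p_{\rho_t})&=\theta_t^2\int_0^1\frac{(1-s)(v_1-v_0)^2}{(1-\theta_t)p_{\xi_{t-1}}+\theta_tv_s}\,ds\\
&\le\frac{2T\theta_t^2}{\gamma}\int_0^1\frac{(1-s)(v_1-v_0)^2}{Tp_a+v_s}\,ds
=\frac{2T\theta_t^2}{\gamma}\,\kl(Tp_a+v_1\|Tp_a+v_0).
\end{align*}
Since $A_t\theta_t^2\le2$, this proves~\eqref{eq:scaling}.

Let $\Psi=\varphi+H$, and note that $J_t$ is concave and $J_t\ge\Psi$. For every $\rho\in\cD$,
\begin{align*}
A_t\Psi(\xi_t)&\ge A_tJ_t(\xi_t)-D(\zeta_t,\zeta_{t-1})\\
&\ge A_{t-1}\Psi(\xi_{t-1})+tJ_t(\zeta_t)-D(\zeta_t,\zeta_{t-1})\\
&\ge A_{t-1}\Psi(\xi_{t-1})+tJ_t(\rho)-D(\rho,\zeta_{t-1})+D(\rho,\zeta_t).
\end{align*}
The first step uses Lemma~\ref{lem:kl} and~\eqref{eq:scaling}. The last uses the optimality of $\zeta_t$ and the three-point identity for Bregman divergences. Set $g=\sum_ttf_t/A_T$ and $\xi=\xi_T$. Summing over $t$ and using convexity in $f$, we obtain
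\[
G(g,\rho)+H(\rho)\le\Psi(\xi)+\frac{D(\rho,a)}{A_T}\le\Psi(\xi)+\frac{8L}{\gamma T}\,\KL(Tp_a+p_\rho\,\|\,(T+1)p_a).
\]

It remains to bound the last divergence. In coordinates where $p_\rho<p_a$, the inequality $\kl(s\|t)\le(s-t)^2/t$ bounds it by $p_a/T$. In the others, the inequality $\kl(s\|t)\le(s-t)\ln(s/t)$ bounds it by $p_\rho\ln(1+p_\rho/(Tp_a))$. For all $p,r\ge0$ we have
\[
p\ln(1+r)\le\tau r+p\ln_+(p/\tau).
\]
This is clear for $p\le\tau$, and for $p>\tau$ it follows from $p\ln(\tau(1+r)/p)\le\tau(1+r)-p\le\tau r$. Together with~\eqref{eq:tails}, these bounds give
\[
\KL(Tp_a+p_\rho\,\|\,(T+1)p_a)\le\frac{3\tau+K}{T}+\frac{\tau}{T}\Eh\Big[\frac{p_\rho}{p_a}\Big]+K\le\frac{\tau}{T}\Big(\Eh\Big[\frac{p_\rho}{p_a}\Big]+3\Big)+2K.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:patch}}

Let $(f,a)$ be $\Delta$-centered, and put $\eta=\Delta/8$ and $\gamma=10^{-3}$. Apply Lemma~\ref{lem:inner} with
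\[
H(\rho)=\eta\,\Eh_U[\ln p_\rho],\qquad T=\Big\lceil15\gamma^{-1}\sqrt{L\tau/\Delta}+32\gamma^{-2}LK/\Delta\Big\rceil,
\]
and call the output $(g_0,\xi)$. By~\eqref{eq:centered}, $\Eh[p_\rho/p_a]+3\le\frac{25}{\Delta}(\frac32\Delta-G(f,\rho))$. So the error term of Lemma~\ref{lem:inner} is at most $\gamma(\frac32\Delta-G(f,\rho))+\gamma\Delta/2$. Define
\[
\Lambda(\rho)=G(g_0,\rho)+\gamma G(f,\rho),\qquad g=\frac{g_0+\gamma f}{1+\gamma}.
\]
Then $\Lambda$ is affine, $\Lambda(\rho)\ge(1+\gamma)G(g,\rho)\ge(1+\gamma)\varphi(\rho)$, and
\begin{equation}
\Lambda(\rho)+H(\rho)\le\varphi(\xi)+H(\xi)+16\gamma\eta\qquad\text{for all }\rho\in\cD.
\label{eq:gap}
\end{equation}

Let $\xi'$ maximize $\Lambda+H$ over $\cD$, which requires no oracle calls. Put $r=p_\xi/p_{\xi'}$ and $\beta=\Eh_U[\ln r]$. First-order optimality gives $\Lambda(\rho)+\eta\Eh_U[p_\rho/p_{\xi'}]\le\Lambda(\xi')+\eta$ on $\cD$. Bounding $\Lambda(\xi')$ by~\eqref{eq:gap}, we get
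\begin{equation}
\Lambda(\rho)+\eta\,\Eh_U\Big[\frac{p_\rho}{p_{\xi'}}\Big]\le\varphi(\xi)+\eta(1+\beta+16\gamma)\qquad\text{for all }\rho\in\cD.
\label{eq:key}
\end{equation}
We use this inequality three times.

First, take $\rho=\gamma a+(1-\gamma)\rho^\star$. Then $\varphi(\rho)\ge-\gamma\Delta$, so $\Lambda(\rho)\ge-16\gamma\eta$, and
\begin{equation}
\varphi(\xi)\ge-\eta(1+\beta+32\gamma).
\label{eq:dual}
\end{equation}

Second, take $\rho=\xi$. Using $\Lambda(\xi)\ge(1+\gamma)\varphi(\xi)$ and~\eqref{eq:dual}, we find
\[
\Eh_U[r-1-\ln r]\le16\gamma-\gamma\varphi(\xi)/\eta\le\gamma(18+\beta).
\]
By Jensen's inequality, the left side is at least $e^\beta-1-\beta$. If $\beta\ge1/2$, this is at least $\beta/4$, while the right side is at most $37\gamma\beta<\beta/4$. Hence $\beta<1/2$. It follows from~\eqref{eq:dual} that $\varphi(\xi)\ge-2\eta$, and also that $\Eh_U[r-1-\ln r]\le0.0185$. The function $r-1-\ln r$ is nonnegative, and exceeds $0.19$ when $r<1/2$. Therefore the set $U'=\{i\in U:r_i\ge1/2\}$ satisfies $|U\setminus U'|\le|U|/8$.

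Third, for an arbitrary $\rho\in\Delta(\cW)$, apply~\eqref{eq:key} at $\gamma a+(1-\gamma)\rho$. Since $\gamma\Lambda(a)\ge-16\gamma\eta$ and $\varphi(\xi)\le0$,
\[
\Lambda(\rho)+\eta\,\Eh_U\Big[\frac{p_\rho}{p_{\xi'}}\Big]\le\frac{3/2+32\gamma}{1-\gamma}\,\eta\le2\eta.
\]
On $U'$ we have $1/p_{\xi'}\ge1/(2p_\xi)$. Using $\Lambda(\rho)\ge(1+\gamma)G(g,\rho)$ and dividing by $1+\gamma$ gives~\eqref{eq:patch}. Finally $p_\xi\ge\gamma p_a>0$, so $(g,\xi,U')$ is an $\eta$-patch for $U$. \qed

\section{Proofs of Corollaries~\ref{cor:upper} and~\ref{cor:stat}}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
In each case we choose $\tau$ so that both terms of Theorem~\ref{thm:upper} are $\order(T)$ at the stated error.

For (a), take $\tau=ST^{1/q}$. If $q=\infty$, then $K(\tau)=0$. Otherwise, $\ln_+s\le s^{q-1}/(q-1)$ gives $K(\tau)\le S^q\tau^{1-q}/(q-1)=ST^{1/q-1}/(q-1)$.

For (b), take $\tau=T$, so that $K(\tau)\le2\ln_+(B/T)$.

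For (c), take $\tau=T\,\Pi(1/T)$. For each $w$, the set $\{w>\tau\}$ contains less than a $1/T$ fraction of the sample. Otherwise, a multiple $h$ of its indicator with $\Eh[h]=1/T$ would have $\Eh[wh]>\Pi(1/T)$. Hence $\Eh[w\mathbf 1\{w>\tau\}]\le\Pi(1/T)$. In particular $w\le n\Pi(1/T)\le n\tau$ on this set, and so $K(\tau)\le\Pi(1/T)\ln n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Write $\widehat r_w(f)=\Rhat_w(f)-\min_{f'}\Rhat_w(f')$. We use two deviation bounds established by \citet[Appendices A and B]{AZ22}. For an absolute constant $C$ and any fixed $\gamma\in(0,1/2]$, each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\cF$ and $w\in\cW$:
\begin{align}
|\widehat r_w(f)-\regret_w(f)|&\le C\big(\sigma\sqrt{d/n}+Bd/n\big),\label{eq:slow}\\
|\widehat r_w(f)-\regret_w(f)|&\le\gamma\,\regret_w(f)+CBd/(\gamma n).\label{eq:fast}
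\end{align}

For (a), let $\widehat\sigma=\max_w\|w\|_2$. Corollary~\ref{cor:upper}(a) with $q=2$ and $T=(n/d)^{1/3}$ gives optimization error $8\widehat\sigma\sqrt{d/n}$. By Bernstein's inequality for $w^2$ and a union bound, $\widehat\sigma^2\le2\sigma^2+\order(B^2d/n)$ with probability at least $1-\delta$. The claim follows from~\eqref{eq:slow}.

For (b), Corollary~\ref{cor:upper}(a) with $q=\infty$ and $T=(n/d)^{1/2}$ gives optimization error $8Bd/n$. By~\eqref{eq:fast},
\[
(1-\gamma)\max_w\regret_w(\fhat)\le(1+\gamma)\regret_\star+8Bd/n+2CBd/(\gamma n).
\]
Now take $\gamma=\min\{1/2,\sqrt{Bd/(n\,\regret_\star)}\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Throughout, $M$ is larger than a suitable absolute constant. We set
\[
u=10^{-8},\qquad N=1000M,\qquad k=2M^2,\qquad m=M^{14},\qquad\mu=\frac{2u}{k+1},\qquad\kappa=\frac{m}{M^3}.
\]

\subsection{The construction}

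\paragraph{The sample and the weights.} There are $mk$ distinct inputs, which we call \emph{points}. They are divided into $m$ \emph{cells} of size $k$, and each appears once in the sample with label $-1$. The other half of the sample consists of $mk$ copies of one further input with label $0$. All our functions vanish at this input, so we regard them as vectors in $\R^{mk}$. For each union $V$ of $m/M$ cells, the family $\cW$ contains a weight $w_V$. It equals $2\pi M$ on $V$, $0$ on the other points, and $2(1-\pi)$ on the further input. This gives property (i), and
\[
\Rhat_{w_V}(f)=\pi\avg_V\big[(1+f)^2\big],
\]
where $\avg_V$ denotes the average over $V$.

\paragraph{A martingale of functions.} For each $j\in\{1,\ldots,N\}$ and each cell, draw an independent uniform element of $\{0,1,\ldots,k\}$. We call the draws with index $j$ \emph{stage $j$}. Define vectors $X_j,Y_j$ on each cell as follows.
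\begin{itemize}[itemsep=0pt]
\item If the draw is $0$, we say that the cell is \emph{loaded} at stage $j$. We set $X_j=u$ and $Y_j=0$ on the whole cell.
\item If the draw is $i\ge1$, we set $X_j=u$ and $Y_j=(k-1)\mu$ at the $i$th point of the cell. At its other points we set $X_j=0$ and $Y_j=-\mu$.
\end{itemize}
The vector $Y_j$ sums to zero on each cell. At a fixed point $i$, the event $X_j(i)=u$ consists of two equally likely draws, and $(k-1)\mu/2=u-\mu$. Therefore
\begin{equation}
\E[X_j(i)]=\mu,\qquad\E[Y_j(i)\mid X_j(i)]=X_j(i)-\mu,\qquad\E[Y_j(i)]=0.
\label{eq:mart}
\end{equation}
Let $h_j=X_j+\sum_{1\le l<j}Y_l$ for $1\le j\le N$. The average of $h_j$ on a cell is $u$ if the cell is loaded at stage $j$, and $u/k$ otherwise.

\paragraph{The class.} Let $h_0\equiv1$ and $s_0=mk/M$, and let $s_j=(N-j)\kappa$ for $1\le j\le N$. For a probability vector $\lambda$ on $\{0,\ldots,t\}$, write $h_\lambda=\sum_j\lambda_jh_j$. Define
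\[
\cC_t=\Big\{h_\lambda+e:\ \lambda\in\Delta(\{0,\ldots,t\}),\ \sum_i|e_i|\le\sum_j\lambda_js_j\Big\},\qquad\cF_t=\cC_t\cap[-1,1]^{mk},
\]
and $\cF=\cF_N$. Thus $\cC_t$ is the convex hull of the $\ell_1$ balls with centers $h_j$ and radii $s_j$, for $j\le t$. It depends only on stages $1,\ldots,t$.

\paragraph{The oracle.} Up to an additive constant, every ERM objective has the form $H(f)=\sum_i\omega_i(f(i)-y_i)^2$ with $\omega_i\ge0$ and $y_i\in[-1,1]$. We call such an $H$ a \emph{query}. The oracle $O_t$ finds the smallest $j$ for which $\cF_j$ contains a minimizer of $H$ over $\cF_t$, and returns the minimizer in $\cF_j$ of least Euclidean norm. We use $O_N$ as the ERM oracle for $\cF$. If $\min_{\cF_t}H=\min_{\cF}H$, then $O_t$ and $O_N$ give the same answer.

\paragraph{A good event.} Let $\cE$ be the event that both of the following hold.
\begin{itemize}[itemsep=0pt]
\item In every cell, each value in $\{0,\ldots,k\}$ is drawn at most $25$ times over the $N$ stages.
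\item At each stage $j\le M$, the fraction of loaded cells lies in $[0.9/k,\,2/k]$.
\end{itemize}
The first condition fails with probability at most $m(k+1)(N/k)^{25}=\order(M^{-9})$. By Hoeffding's inequality, the second fails with probability at most $2M\exp(-\Omega(m/k^2))$. So $\cE$ has probability at least $3/4$. On $\cE$, every $h_j$ with $j\ge1$ takes values in $[-N\mu,51u]\subseteq[-51u,51u]$.

The proof rests on two lemmas. The first says that $M$ stages do not suffice for a good solution. The second says that a query reveals at most one new stage.

\begin{lemma}
\label{lem:values}
For every outcome of the draws, the baseline of $w_V$ equals $\pi$ and is attained by $1-\mathbf 1_V$. On $\cE$, we have $\opt\le0.1\,\pi u/M$, and $\Phi(f)\ge0.7\,\pi u/M$ for all $f\in\cF_M$.
\end{lemma}

\begin{lemma}
\label{lem:progress}
Fix $1\le t\le M$, the stages before $t$, and a query $H$. With probability at least $1-e^{-M^2/40}$ over the remaining stages, $\min_{\cC_t}H=\min_{\cC_N}H$.
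\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:values}, the baselines and the functions $1-\mathbf 1_V$ carry no information about the draws. Fix the internal randomness of the algorithm. Consider a simulated run in which round $t$ is answered by $O_t$, and let $\fhat$ be its output. We add one query in round $M$, with unit weights and with labels equal to $\fhat$ clipped to $[-1,1]$.

The queries in round $t$ of this run depend only on the stages before $t$. By Lemma~\ref{lem:progress} and a union bound, with probability at least $1-M2^Me^{-M^2/40}\ge3/4$, every query $H$ of every round $t$ satisfies $\min_{\cC_t}H=\min_{\cC_N}H$. Suppose that this holds together with $\cE$, which happens with probability at least $1/2$.

On $\cE$, each $h_\lambda$ takes values in $[-1,1]$. Clipping $h_\lambda+e$ to $[-1,1]$ therefore increases neither any $|e_i|$ nor the value of $H$. Hence $\min_{\cF_t}H=\min_{\cC_t}H=\min_{\cC_N}H=\min_\cF H$ for all queries of round $t$. It follows that the simulated run coincides with the real one. Moreover, if $\fhat\in\cF$, then the added query has minimum zero over $\cF_M$, which means that $\fhat\in\cF_M$.

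Lemma~\ref{lem:values} now gives the conclusion of (ii) with $c=0.1u$. Averaging over the randomness of the algorithm, we can fix one outcome of the draws in $\cE$ for which this conclusion holds with probability at least $1/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:values}}

Every $V$ has $mk/M$ points. If $f$ lies in the ball around $h_0$, then $\avg_Vf\ge1-Ms_0/(mk)=0$, and the average of $f$ over all points is at least $1-1/M\ge1/2$. For $j\ge1$ we have $Ms_j/(mk)\le1000/(Mk)\le u/k$. So if $f$ lies in the ball around $h_j$, then
\begin{equation}
\avg_Vf\ge u(1-1/k)\cdot\big(\text{fraction of the cells of $V$ loaded at stage $j$}\big)\ge0.
\label{eq:load}
\end{equation}
Thus $\avg_Vf\ge0$ for all $f\in\cF$, and so $\Rhat_{w_V}(f)\ge\pi$. Equality holds for $1-\mathbf 1_V\in\cF_0$. This identifies the baselines and shows that
\[
\Phi(f)=\pi\max_V\avg_V\big[2f+f^2\big].
\]

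\emph{The optimum.} On $\cE$, the function $\bar f=\frac1N\sum_{j=1}^Nh_j$ belongs to $\cF$. Its average on any cell is at most $u/k+25u/N$. In each cell, at most $N$ points are ever drawn, and $|\bar f|\le51u$ at these points. At the others, $-N\mu\le\bar f\le25u/N$, so that $\bar f^2=\order(M^{-2})$. Hence
\[
\frac{\Phi(\bar f)}{\pi}\le\frac{50u}{N}+(51u)^2\frac Nk+\order(M^{-2})\le\frac{0.07u}{M}+\order(M^{-2})\le\frac{0.1u}{M}.
\]

\emph{The first $M$ stages.} On $\cE$, at most $2Mm/k=m/M$ cells are loaded at some stage $j\le M$. Choose $V$ to contain all of them. By~\eqref{eq:load}, every function in the ball around $h_j$, for $1\le j\le M$, has average on $V$ at least $0.9u(1-1/k)M/k\ge v$, where $v=0.4u/M$.

Write $f\in\cF_M$ as a convex combination of points of the balls, with coefficient $\lambda_0$ on the ball around $h_0$. Then $\avg_Vf\ge(1-\lambda_0)v$. The average of $f$ over all points is at least $\lambda_0/2$, so $\avg_{V'}f\ge\lambda_0/2$ for some $V'$. Therefore
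\[
\Phi(f)\ge2\pi\max\{(1-\lambda_0)v,\ \lambda_0/2\}\ge\frac{2\pi v}{1+2v}\ge\frac{0.7\,\pi u}{M}.
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:progress}}

Let $f=h_\lambda+e$ minimize $H$ over $\cC_t$. Let $g=\nabla H(f)$, so that $g_i=2\omega_i(f(i)-y_i)$, and let $\theta=\max_i|g_i|$. If $\theta=0$, then $f$ is a global minimizer of $H$, so assume that $\theta>0$. It suffices to show that
\begin{equation}
\langle g,h_j-h_t\rangle\ge-\theta\kappa\qquad\text{for all }t<j\le N.
\label{eq:goal}
\end{equation}
Indeed, $s_j+\kappa\le s_t$ for such $j$. So for any $f'$ in the ball around $h_j$,
\[
\langle g,f'\rangle\ge\langle g,h_j\rangle-\theta s_j\ge\langle g,h_t\rangle-\theta s_t\ge\langle g,f\rangle.
\]
The last step holds because $\langle g,h_t\rangle-\theta s_t$ is the minimum of $\langle g,\cdot\rangle$ over the ball around $h_t$, and $f$ minimizes $\langle g,\cdot\rangle$ over $\cC_t$. Hence $f$ also satisfies the first-order optimality condition over $\cC_N$.

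The vector $g$ depends on stage $t$, so we prove~\eqref{eq:goal} by a uniform bound.

\emph{The form of the gradient.} The vector $e$ minimizes $\langle g,\cdot\rangle$ over an $\ell_1$ ball. So $g_i=-\theta\,\mathrm{sign}(e_i)$ whenever $e_i\ne0$. Since $2\omega_i(h_\lambda(i)-y_i)=g_i-2\omega_ie_i$, it follows for all $i$ that
\[
g_i/\theta=\clip\big(2\omega_i(h_\lambda(i)-y_i)/\theta\big),
\]
where $\clip$ truncates to $[-1,1]$. Consequently $g_i/\theta=\psi_a(i,X_t(i))$ for some $a\in\R^{t+2}$, where for $x\in\{0,u\}$ we define
\[
\psi_a(i,x)=\clip\bigg(\omega_i\Big[\sum_{j=0}^{t-1}a_jh_j(i)+a_t\Big(x+\sum_{1\le l<t}Y_l(i)\Big)-a_{t+1}y_i\Big]\bigg).
\]
The family $\{\psi_a\}$ is determined by the query and the stages before $t$, so it is fixed.

\emph{Discretization.} Let $R=mk$, and round the values of $\psi_a$ down to multiples of $1/R$. The result is determined by comparing each of $2R$ linear functions of $a$ with $2R$ thresholds. By the standard count of sign patterns of affine functions on $\R^{t+2}$, there are at most $(4R^2+1)^{t+2}=\exp(\order(M\ln M))$ rounded functions. For every outcome of the draws, $|h_j(i)-h_t(i)|\le2u(N+1)\le M$. So rounding changes $\langle g/\theta,h_j-h_t\rangle$ by at most $M\le\kappa/2$.

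\emph{Concentration.} Fix a rounded function $\psi$ and an index $j>t$, and let
\[
Z=\sum_i\psi(i,X_t(i))\,\big(h_j(i)-h_t(i)\big).
\]
We have $h_j-h_t=Y_t-X_t+\sum_{t<l<j}Y_l+X_j$. By~\eqref{eq:mart} and the independence of the stages,
\[
\E\big[h_j(i)-h_t(i)\mid X_t(i)\big]=-\mu+0+\mu=0.
\]
Grouping the terms of $Z$ by cell therefore expresses it as a sum of $m$ independent variables with mean zero, each bounded in absolute value by $kM=2M^3$. Hoeffding's inequality gives
\[
\Pr(Z\le-\kappa/2)\le\exp\Big(-\frac{\kappa^2}{32\,mM^6}\Big)=e^{-M^2/32}.
\]
A union bound over $\psi$ and $j$ shows that~\eqref{eq:goal} fails with probability at most $N\exp(\order(M\ln M)-M^2/32)\le e^{-M^2/40}$. \qed

\section{Proof of Proposition~\ref{prop:baselines}}

Let $n>J$ be a power of two, and take $n$ distinct inputs, all with label $-1$. Let $\chi_1,\ldots,\chi_J\in\{\pm1\}^n$ be orthogonal to each other and to the constants, and put $w_j=1+\chi_j$. For a probability vector $\lambda$ on $\{1,\ldots,J\}$, let $h_\lambda=-\frac18\sum_j\lambda_j\chi_j$, and write $h_j=-\chi_j/8$. By orthogonality, $h_\lambda$ determines $\lambda$, and
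\[
1-\frac{\lambda_j}{4}\le\Rhat_{w_j}(h_\lambda)\le1-\frac{\lambda_j}{4}+\frac1{64}.
\]
Let $\cF^0=\{h_\lambda:\max_i\lambda_i\le1/2\}$, and let $\cF^j$ be the convex hull of $\cF^0$ and $h_j$.

For the class $\cF^j$, the baseline of $w_j$ lies in $[48/64,\,49/64]$, and all other baselines are at least $7/8$. So $\opt\le\Phi((h_j+h_i)/2)\le9/64$ for any $i\ne j$. On the other hand, $\lambda_j\le1/4$ implies $\Phi(h_\lambda)\ge60/64-49/64=11/64$. Hence every $\frac1{40}$-optimal function for $\cF^j$ has the form $h_\lambda$ with $\lambda_j>1/4$.

Fix an ERM oracle for $\cF^0$, and let the oracle for $\cF^j$ repeat its answer whenever that answer is also optimal over $\cF^j$. Suppose a query $H$ has the answer $f$ over $\cF^0$. Then $f$ is optimal over $\cF^j$ unless $\langle\nabla H(f),h_j-f\rangle<0$. This can hold for at most one index $j$. If it held for two indices $i$ and $j$, then $(h_i+h_j)/2\in\cF^0$ would contradict the optimality of $f$.

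Now fix the randomness of the algorithm and run it with the oracle for $\cF^0$. For all but at most $Q$ indices $j$, the run with the oracle for $\cF^j$ is identical. The common output has the form $h_\lambda$ with $\lambda_j>1/4$ for at most three of these indices. So the algorithm succeeds for at most $Q+3$ of the $J$ classes. Averaging over its randomness completes the proof. \qed

\end{document}
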